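# Sharp Stability of Kernel Balancing Weights with Applications to Differentially Private Two-Stage Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private two-stage estimators add noise in proportion to the $\ell_1$ distance by which one record can move the first-stage weights. For capped maximum mean discrepancy (MMD) weights with ridge parameter $\lambda$, Lee and Chen bound this sensitivity by $O(1+n^{3/2}/\lambda)$. We determine its exact worst-case order for Matérn, Gaussian and energy kernels on a cube of fixed dimension. Suppose that $1\le\lambda\le n$, that the cap is fixed and at least 3, and that the criterion includes balance against the pooled sample. Then the order depends only on the Sobolev index $s$ of the kernel. With $T=n/\lambda$, it is $1$ for $s\le1$, $T^{(2s-2)/(2s-1)}$ for $1<s<3/2$, $\sqrt{T/\log(eT)}$ for $s=3/2$, and $\sqrt T$ for $s>3/2$. The same quantity determines the smallest worst-case error with which any differentially private mechanism can release the weighted treatment contrast. The two middle regimes rest on a chain-rule inequality for fractional Laplacians of order greater than two, where the maximum principle fails.

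## 1. Introduction

### 1.1. Differential Privacy and the Stability of Balancing Weights

Many causal estimators first compute weights that balance covariates across treatment groups, and then minimize a weighted empirical risk. Replacing one record changes all the weights, so a privacy guarantee must account for both stages.

Lee and Chen [12] address this with *differentially private two-stage empirical risk minimization* (DP-2ERM), which they apply to individualized treatment rules (ITRs). Their noise level is proportional to a quantity $\overline W_1$. For capped weights, $\overline W_1$ is the worst-case $\ell_1$ change of the weights, up to an additive constant.

For MMD weights they obtain $\overline W_1=O(1+n^{3/2}/\lambda)$ [12, Proposition 4.7 and Corollary 4.3]. Their consistency theorem assumes $\overline W_1=O(\sqrt n)$, which this bound supplies only when $\lambda$ is at least of order $n$. At that scale the penalty is as large as the imbalance that the weights are meant to remove.

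### 1.2. The Exact Sensitivity of MMD Weights

We ask how far this bound can be improved. A Matérn kernel of smoothness $\nu$ in dimension $d$ reproduces the Sobolev space of index $s=\nu+d/2$. Under the conditions in the abstract, the answer is as follows.

| Sobolev index | Order of $\overline W_1$, with $T=n/\lambda$ | Examples |
|---|---|---|
| $s\le 1$ | $1$ | Laplace and energy kernels, $d=1$ |
| $1<s<3/2$ | $T^{(2s-2)/(2s-1)}$ | Matérn with $d=1$, $\frac12<\nu<1$, or $d=2$, $\nu<\frac12$ |
| $s=3/2$ | $\sqrt{T/\log(eT)}$ | Laplace and energy kernels, $d=2$ |
| $s>3/2$ | $\sqrt T$ | Laplace and energy kernels, $d\ge3$; Gaussian kernel |

The hard datasets are perfectly balanced. Their covariates lie on two nearby parallel sheets, and a distant record causes a large transfer of weight from one sheet to the other. The main difficulty is to show that no arrangement of covariates is worse when $1<s\le3/2$.

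### 1.3. Contributions

(i) **Matching stability bounds (Theorems 3.1 and 3.2).** We prove the table above. The lower bound $\sqrt T$ extends to all continuous radial kernels that are convex and strictly decreasing in the squared distance, when $d\ge3$ and $\lambda\ge1$.

(ii) **A chain-rule inequality (Theorem 3.3).** For $1<s<2$ and smooth nondecreasing $F$, we bound $\int F(g)(-\Delta)^sg$ from below. This also gives the worst-case sup-norm amplification of Matérn kernel ridge regression (Corollary 3.4).

(iii) **A lower bound for every private mechanism (Theorem 4.1).** For $\varepsilon\le1$ and $\delta\le\varepsilon/200$, the best worst-case error for releasing the MMD-weighted treatment contrast has order $\min\{1,\overline W_1/(n\varepsilon)\}$.

## 2. Background and Related Work

### 2.1. Differentially Private Causal Inference

Write $\mathcal D\sim\mathcal D'$ if two datasets of size $n$ differ in one record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
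$$\mathbb P(\mathcal M(\mathcal D)\in E)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathcal D')\in E)+\delta$$
for all events $E$ and all $\mathcal D\sim\mathcal D'$; see [6].

Ohnishi and Awan [15] privatize a covariate-balancing propensity model. Lebeda et al. [11] reduce sensitivity by aggregating nuisance estimates over folds. Chakraborty, Luo and Barber [3] give general lower bounds for estimation under stability constraints. Kernel and energy balancing are developed in [4, 8, 9]. The closest work to ours is [12], whose MMD bound uses only that the kernel is bounded.

### 2.2. Stability of Kernel Methods

Our bound for general bounded kernels is a quadratic energy argument of the kind used by Bousquet and Elisseeff [2]. The finer question concerns Lebesgue constants, that is, $\ell_1$ norms of kernel prediction weights. De Marchi and Schaback [5] and Hangelbroek, Narcowich and Ward [7] bound these for well-spread interpolation points. Privacy requires a bound over all configurations.

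### 2.3. Limitations of the Maximum Principle

For $s\le1$, one has $\int F(g)(-\Delta)^sg\ge0$ for every nondecreasing $F$. This is the positivity behind the Stroock–Varopoulos inequality [17], and it fails for $s>1$. Langer and Maz'ya [10] study the related failure of $L^p$-contractivity for higher-order differential operators.

The index $3/2$ is known as the threshold for boundedness of $g\mapsto|g|$ on Sobolev spaces [1, 13]. Our crossing estimate (A.1) is related to Nguyen's nonlocal characterization of Sobolev norms [14]. We are not aware of an earlier statement of Theorem 3.3 or of the two middle rows of the table.

## 3. Statement of Results

### 3.1. Notation

For a signed measure $\sigma$, let $K\sigma(x)=\int K(x,x')\,d\sigma(x')$ and $\|\sigma\|_K^2=\int K\sigma\,d\sigma$. We call the following kernels on $\mathbb R^d$ *standard*:

- the Matérn kernel of smoothness $\nu>0$, with Fourier transform proportional to $(\ell^{-2}+|\xi|^2)^{-\nu-d/2}$ for a fixed $\ell>0$;
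- the Gaussian kernel, for which we set $\nu=\infty$;
- the energy kernel $-|x-x'|$, for which we set $\nu=1/2$.

The first two are normalized by $K(x,x)=1$. The Laplace kernel is the Matérn kernel with $\nu=1/2$. The energy kernel is applied only to measures of total mass zero, for which $\|\sigma\|_K^2\ge0$.

Put
$$s=\nu+d/2,\qquad q=\min\{2,\max\{1,2s-1\}\}.$$
Let $\Gamma(T)=1$ for $T\le1$, and for $T\ge1$ let
$$\Gamma(T)=\begin{cases}T^{1-1/q},&s\ne3/2,\\ \sqrt{T/\log(eT)},&s=3/2.\end{cases}$$
Constants in the theorems depend only on $K$ and $d$, and in lower bounds also on the parameter $\alpha$ below.

### 3.2. Problem Formulation: MMD Weights

A dataset consists of records $(x_i,a_i,y_i)\in[-1,1]^d\times\{0,1\}\times[-1,1]$. Let $\mathcal S_a=\{i:a_i=a\}$, and define the imbalance measures
$$\mu_a=\sum_{i\in\mathcal S_a}w_i\delta_{x_i}-\sum_{i=1}^n\delta_{x_i}.$$
Fix $\alpha\in[0,1]$, $\lambda>0$ and a cap $R\ge2$. The weight vector $w(\mathcal D)$ is the unique minimizer of
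$$\alpha\|\mu_0\|_K^2+\alpha\|\mu_1\|_K^2+(1-\alpha)\|\mu_0-\mu_1\|_K^2+\lambda\|w\|_2^2\tag{3.1}$$
over $w\in[0,R]^n$ with $\sum_{i\in\mathcal S_a}w_i=n$ for $a=0,1$.

This is the three-way criterion of [4, 12], multiplied by $n^2$. Throughout, datasets are required to make the constraints feasible, so that $R|\mathcal S_a|\ge n$. Define
$$\Delta_r=\sup_{\mathcal D\sim\mathcal D'}\|w(\mathcal D)-w(\mathcal D')\|_r.$$
DP-2ERM uses the weights $w/2$, so its parameter satisfies $\Delta_1/2\le\overline W_1\le\Delta_1/2+R$.

### 3.3. Stability of MMD Weights

**Theorem 3.1 (Upper Bounds).** *Let $\alpha\in[0,1]$ and $\lambda>0$.*

*(i) For any positive semidefinite kernel with $K(x,x)\le\kappa^2$,*
$$\Delta_2\le3R+20\kappa R/\sqrt\lambda,\qquad \Delta_1\le3R+20\kappa R\sqrt{n/\lambda}.$$

*(ii) For a standard kernel,*
$$\Delta_q\le CR\,(1+\lambda^{1/q-1}),\qquad \Delta_1\le CR\min\{n,\Gamma(n/\lambda)\}.$$
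*If $s\le1$, then $\Delta_1\le15R$.*

*Proof.* See Appendix B.

**Theorem 3.2 (Lower Bounds).** *Let $\alpha\in(0,1]$, $R\ge3$ and $n\ge100$.*

*(i) For a standard kernel, if $\lambda\ge1$ or $\nu\ge1/2$, then*
$$\Delta_1\ge c\min\{n,\Gamma(n/\lambda)\}.$$

*(ii) Let $d\ge3$ and $\lambda\ge1$. Let $K(x,x')=\varphi(|x-x'|^2)$ be positive semidefinite, with $\varphi$ continuous, convex and strictly decreasing on $[0,\infty)$. Then $\Delta_1\ge c(1+\sqrt{n/\lambda})$.*

*Proof.* See Appendix C.

By Schoenberg's theorem [18], part (ii) covers every nonconstant continuous radial kernel that is positive definite in all dimensions.

**Remark 1 (The critical norm).** In the setting of Theorem 3.2(i), fix $\lambda\ge1$ and $r\ge1$. Since $\Delta_r\ge n^{1/r-1}\Delta_1$, the two theorems show that $\Delta_r$ is bounded in $n$ if and only if $r\ge q$. An $\ell_2$ bound alone therefore cannot distinguish the four regimes.

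**Remark 2 (Unpenalized energy weights).** At $\lambda=0$, take the minimizer of least Euclidean norm, which is the limit of $w$ as $\lambda\downarrow0$. For the energy kernel with one covariate, $\Delta_1\le15R$ persists. With two or more covariates, and $\alpha,R,n$ as in Theorem 3.2, one record can move a constant fraction of the total weight. To see this, take $m=1$ in (C.3), fix $h$ so small that $nv(h)\le h$, and let $\lambda\downarrow0$.

### 3.4. A Chain-Rule Inequality

The next result replaces the maximum principle in the proof of Theorem 3.1. For $1<s<2$, the operator $(-\partial^2)^{s-1}$ on the line is
$$(-\partial^2)^{s-1}\omega(u)=\frac1{b_s}\int_0^\infty\frac{2\omega(u)-\omega(u+a)-\omega(u-a)}{a^{2s-1}}\,da,\qquad b_s=\int_0^\infty\frac{2-2\cos a}{a^{2s-1}}\,da.$$

**Theorem 3.3 (Chain-Rule Inequality).** *Let $1<s<2$ and let $g\in C_c^\infty(\mathbb R^d)$ be real. Let $F$ be smooth and nondecreasing, with $F(0)=0$ and $F',F'',F'''$ bounded. Then*
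$$\int F(g)\,(-\Delta)^sg\,dx\ \ge\ \frac1{2s-1}\int|\nabla g|^{2s}\,\big[(-\partial^2)^{s-1}F'\big](g)\,dx.\tag{3.2}$$

*Proof.* See Appendix A.

The right side is nonnegative when $F'$ is a smoothed fundamental solution of $(-\partial^2)^{s-1}$. Up to a constant, that solution is $|t|^{2s-3}$ for $s<3/2$ and $\log(1/|t|)$ for $s=3/2$. These two functions produce the exponent and the logarithm in the table.

The same argument applies to kernel ridge regression. Its prediction at $x$ is $\sum_i b_i(x)y_i$, where $b(x)=(\mathbf K+\lambda I)^{-1}(K(x_i,x))_{i\le n}$ and $\mathbf K$ is the Gram matrix.

**Corollary 3.4 (Kernel Ridge Regression).** *For a Matérn or Gaussian kernel, every design and every $\lambda>0$,*
$$\|b(x)\|_q\le\lambda^{1/q-1}.$$
*For $n\ge100$ and $1\le\lambda\le n$, the supremum of $\|b(x)\|_1$ over $x,x_1,\dots,x_n\in[-1,1]^d$ has order $\Gamma(n/\lambda)$.*

*Proof.* See Appendix D.

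## 4. Consequences for DP-2ERM and ITR Learning

The second stability parameter of [12] satisfies $\overline W_2\le\sqrt{(\Delta_2^2+2R^2)(n+1)}$. For a fixed cap and any bounded kernel, Theorem 3.1(i) therefore gives $\overline W_1,\overline W_2=O(\sqrt n)$ as soon as $\lambda\ge1$.

Thus the stability hypothesis of [12, Theorem 3.6] holds with a penalty $n$ times smaller than the one required there. For $s>3/2$ and $\nu\ge1/2$, Theorem 3.2 shows that this hypothesis fails if $\lambda\to0$.

One might hope to avoid paying for $\overline W_1$ by changing the privacy mechanism. Consider the weighted ITR regression of [12] with only an intercept, no regularizer and no active constraint. Its solution is the treatment contrast
$$\theta^{\mathrm{opt}}(\mathcal D)=\frac1n\sum_{i=1}^n w_i(\mathcal D)(2a_i-1)y_i.$$

**Theorem 4.1 (Optimal Private Release).** *Assume the conditions of Theorem 3.2(i), and let $0<\varepsilon\le1$ and $0\le\delta\le\varepsilon/200$. Then*
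$$c\min\Big\{1,\frac{\Gamma(n/\lambda)}{n\varepsilon}\Big\}\le\inf_{\mathcal M}\sup_{\mathcal D}\mathbb E\big|\mathcal M(\mathcal D)-\theta^{\mathrm{opt}}(\mathcal D)\big|\le CR\min\Big\{1,\frac{\Gamma(n/\lambda)}{n\varepsilon}\Big\},$$
*where the infimum is over all $(\varepsilon,\delta)$-DP mechanisms.*

*Proof.* See Appendix D.

## 5. Discussion

For $1\le\lambda\le n$, the MMD calibration of DP-2ERM improves from $n^{3/2}/\lambda$ to $\sqrt{n/\lambda}$. For standard kernels, a further improvement in order is possible exactly when $s\le3/2$, which requires at most two covariates.

These results concern the worst case over datasets. They do not give minimax rates for a population treatment effect under a sampling model. We have not determined the sharp dependence on the cap or on a growing dimension. The lower bounds also leave open the case $\alpha=0$, and the case where $d\ge2$, $\nu<1/2$ and $\lambda<1$.

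## References

1. Bourdaud, G. and Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.* 97.
2. Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* 2.
3. Chakraborty, A., Luo, Y. and Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.
4. Chen, R., Huling, J. D., Chen, G. and Yu, M. (2024). Robust sample weighting to facilitate individualized treatment rule learning for a target population. *Biometrika* 111.
5. De Marchi, S. and Schaback, R. (2010). Stability of kernel-based interpolation. *Adv. Comput. Math.* 32.
6. Dwork, C. and Roth, A. (2014). *The Algorithmic Foundations of Differential Privacy.* Now Publishers.
7. Hangelbroek, T., Narcowich, F. J. and Ward, J. D. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.
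8. Hazlett, C. (2016). Kernel balancing: a flexible non-parametric weighting procedure for estimating causal effects. arXiv:1605.00155.
9. Huling, J. D. and Mak, S. (2020). Energy balancing of covariate distributions. arXiv:2004.13962.
10. Langer, M. and Maz'ya, V. (1999). On $L^p$-contractivity of semigroups generated by linear partial differential operators. *J. Funct. Anal.* 164.
11. Lebeda, C. J., Even, M., Bellet, A. and Josse, J. (2025). Model agnostic differentially private causal inference. arXiv:2505.19589.
12. Lee, J. and Chen, G. (2026). Differentially private two-stage empirical risk minimization with applications to individualized treatment rule. arXiv:2602.12604.
13. Musina, R. and Nazarov, A. I. (2019). A note on truncations in fractional Sobolev spaces. *Bull. Math. Sci.* 9.
14. Nguyen, H.-M. (2006). Some new characterizations of Sobolev spaces. *J. Funct. Anal.* 237.
15. Ohnishi, Y. and Awan, J. (2024). Differentially private covariate balancing causal inference. arXiv:2410.14789.
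16. Schilling, R. L., Song, R. and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.
17. Varopoulos, N. Th. (1985). Hardy–Littlewood theory for semigroups. *J. Funct. Anal.* 63.
18. Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

## Appendix A. Proof of the Chain-Rule Inequality

Put $p=2s-1\in(1,3)$ and $\omega=F'\ge0$. Let $\mathcal E$ denote the left side of (3.2). We first take $d=1$.

**Step 1: a crossing estimate.** For levels $r<t$, let $E_{r,t}$ be the set of pairs $x<y$ such that both levels lie strictly between $g(x)$ and $g(y)$. We claim that
$$p(p+1)\iint_{E_{r,t}}\frac{dx\,dy}{(y-x)^{p+2}}\le\frac1{(t-r)^{p+1}}\int_{\{r<g<t\}}|g'|^{p+1}.\tag{A.1}$$

For each such pair, $[x,y]$ contains a component $(a,b)$ of $\{r<g<t\}$ with $\{g(a),g(b)\}=\{r,t\}$. All pairs with $x<a$ and $y>b$ together contribute at most $(b-a)^{-p}$ to the left side. By Hölder's inequality,
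$$(t-r)^{p+1}\le(b-a)^p\int_a^b|g'|^{p+1}.$$
Summing over these disjoint components proves (A.1).

**Step 2: removing nearby levels.** Write $g_\pm=g(x\pm h/2)$. Two integrations by parts give
$$p(p+1)\int_0^\infty\frac{h^2\xi^2-2+2\cos h\xi}{h^{p+2}}\,dh=b_s|\xi|^{2s}.$$
Plancherel's theorem then yields
$$b_s\mathcal E=p(p+1)\int_0^\infty\!\!\int\Big[h^2\omega(g)g'^2-(g_+-g_-)\big(F(g_+)-F(g_-)\big)\Big]dx\,\frac{dh}{h^{p+2}}.\tag{A.2}$$

The second term in brackets equals the integral of $\omega(r)+\omega(t)$ over pairs $r<t$ between $g_-$ and $g_+$. For $\eta>0$, split it as $N_\eta+B_\eta$, according to whether $t-r\le\eta$ or $t-r>\eta$. Define $n_\eta(z)=z^2-(|z|-\eta)_+^2$. When $\omega\equiv1$ we have $N_\eta=n_\eta(g_+-g_-)$. We claim that
$$\int_0^\infty\!\!\int\big|N_\eta-\omega(g)\,n_\eta(hg')\big|\,dx\,\frac{dh}{h^{p+2}}\longrightarrow0\qquad(\eta\downarrow0).\tag{A.3}$$
The constants in the proof of this claim may depend on $g$ and $F$.

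Suppose first that $h\le1$. The region defining $N_\eta$ is symmetric about the level $(g_++g_-)/2=g+O(h^2)$. The linear Taylor term of $\omega$ therefore cancels, and
$$N_\eta=\big(\omega(g)+O(h^2)\big)\,n_\eta(g_+-g_-).$$
Also $g_+-g_-=hg'+O(h^3)$ and $|n_\eta'(z)|\le2\min\{|z|,\eta\}$. Hence the absolute difference in (A.3) is $O(h^3\min\{h,\eta\})$, and it vanishes for $x$ outside a fixed interval. Since $p<3$, dominated convergence applies.

For $h\ge1$, the bound $n_\eta(z)\le2\eta|z|$ makes the inner integral $O(\eta h)$. This proves (A.3).

Combining (A.2) and (A.3) gives
$$b_s\mathcal E=p(p+1)\int_0^\infty\!\!\int\Big[\omega(g)(h|g'|-\eta)_+^2-B_\eta\Big]dx\,\frac{dh}{h^{p+2}}+o(1).\tag{A.4}$$

**Step 3: comparing the two terms.** Let $\Omega_\eta=\{(a,b)\in(0,\infty)^2:a+b>\eta\}$. Direct integration gives
$$p(p+1)\int_0^\infty\frac{(h|g'|-\eta)_+^2}{h^{p+2}}\,dh=\frac{2\eta^{1-p}}{p-1}|g'|^{p+1}=|g'|^{p+1}\iint_{\Omega_\eta}\frac{2\,da\,db}{(a+b)^{p+1}}.$$
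Multiply (A.1) by $\omega(r)+\omega(t)\ge0$ and integrate over $t-r>\eta$. Tonelli's theorem gives
$$p(p+1)\int_0^\infty\!\!\int B_\eta\,dx\,\frac{dh}{h^{p+2}}\le\int|g'|^{p+1}\iint_{\Omega_\eta}\frac{\omega(g+a)+\omega(g-b)}{(a+b)^{p+1}}\,da\,db\,dx.$$
By symmetry we may replace $\omega(g-b)$ with $\omega(g-a)$. Integrating out $b$ and substituting in (A.4), we obtain
$$b_s\mathcal E\ge\frac1p\int|g'|^{p+1}\int_0^\infty\frac{2\omega(g)-\omega(g+a)-\omega(g-a)}{\max\{a,\eta\}^p}\,da\,dx+o(1).$$
The numerator is $O(\min\{a^2,1\})$. Letting $\eta\downarrow0$ proves (3.2) for $d=1$.

**Step 4: higher dimensions.** Apply the one-dimensional inequality on every line parallel to a unit vector $\mathbf e$, and integrate over the lines. This gives (3.2) with the multiplier $|\mathbf e\cdot\xi|^{2s}$ on the left and with $|\mathbf e\cdot\nabla g|^{2s}$ on the right. Averaging over $\mathbf e$ turns these into the same positive multiple of $|\xi|^{2s}$ and $|\nabla g|^{2s}$. ∎

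## Appendix B. Proof of the Upper Bounds

In this appendix, $\sigma$ denotes a finitely supported signed measure on the cube with total mass zero. For standard kernels, sup norms are taken over $\mathbb R^d$.

Every kernel under consideration satisfies, for some $\kappa>0$,
$$\|K\sigma\|_\infty\le\kappa\|\sigma\|_K.\tag{B.1}$$
For bounded positive semidefinite kernels this is the Cauchy–Schwarz inequality. For the energy kernel, write $|z|=c_d\,\mathbb E|\mathbf e\cdot z|$ with $\mathbf e$ uniform on the sphere. The function $H_{\mathbf e}(t)=\sigma\{x:\mathbf e\cdot x\le t\}$ is supported in $[-\sqrt d,\sqrt d]$. Integration by parts gives
$$\|\sigma\|_K^2=2c_d\,\mathbb E\|H_{\mathbf e}\|_2^2,\qquad\|K\sigma\|_\infty\le c_d\,\mathbb E\|H_{\mathbf e}\|_1,$$
and (B.1) follows.

Call an odd nondecreasing function $F$ on $[-1,1]$ *admissible* if
$$\int F(c+K\sigma)\,d\sigma\ge0\qquad\text{whenever }c\in\mathbb R\text{ and }\|c+K\sigma\|_\infty\le1.\tag{B.2}$$
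The identity is admissible, since the integral then equals $\|\sigma\|_K^2$.

### B.1. Admissible Functions

**Lemma B.1.** *For a standard kernel, $F(t)=\operatorname{sgn}(t)|t|^{q-1}$ is admissible, with $F(0)=0$. If $s=3/2$, so is $F(t)=t(12+\log(1/|t|))$. For Matérn and Gaussian kernels, (B.2) with $c=0$ also holds for measures of nonzero mass.*

*Proof.* For $q=2$ the power function is the identity, so we may assume $s\le3/2$. After rescaling space, $K$ is a positive multiple of a fundamental solution of an operator $L$. Here $L=(1-\Delta)^s$ for the Matérn kernel and $L=(-\Delta)^s$ for the energy kernel.

For $s\le1$ it suffices to treat smooth nondecreasing $F$. Indeed, the sign function is a pointwise limit of such functions, and (B.2) is a finite sum. So $F$ is continuous in all remaining cases.

*Step 1: smooth compactly supported functions.* Put $G(t)=F(c+t)-F(c)$. We show that
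$$\int G(g)\,Lg\ge0\qquad\text{for }g\in C_c^\infty(\mathbb R^d)\text{ with }|c+g|\le1.\tag{B.3}$$

A Bernstein function has the form $\Psi(z)=a+bz+\int(1-e^{-tz})\,dm(t)$ with $a,b,m\ge0$. Examples are $(t+z)^\gamma$ for $t\ge0$ and $0<\gamma\le1$ [16]. For any such $\Psi$ we have $\int G(g)\Psi(-\Delta)g\ge0$. To see this, let $p_t$ be the heat kernel and note that
$$\int G(g)(g-p_t*g)=\tfrac12\iint p_t(x-y)\big(g(x)-g(y)\big)\big(G(g(x))-G(g(y))\big)\,dx\,dy\ge0.$$
The term $bz$ follows on dividing by $t$ and letting $t\downarrow0$. The term $a$ follows from $gG(g)\ge0$. This proves (B.3) for $s\le1$.

For $1<s\le3/2$, the difference
$$(1+z)^s-z^s=s\int_0^1(t+z)^{s-1}\,dt$$
is a mixture of Bernstein functions. It therefore suffices to prove (B.3) for $L=(-\Delta)^s$. By Theorem 3.3, we need only approximate $F$ uniformly on $[-1,1]$ by primitives of smooth functions $\omega\ge0$, bounded along with their derivatives, such that $(-\partial^2)^{s-1}\omega\ge0$ on $[-1,1]$. Let $\vartheta\ge0$ be a mollifier with shrinking support in $[-1,1]$.

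If $s<3/2$, take $\omega=(q-1)\,\vartheta*|t|^{q-2}$. Since $|t|^{q-2}=|t|^{2s-3}$ is the Riesz kernel on the line, $(-\partial^2)^{s-1}\omega$ is a positive multiple of $\vartheta$.

If $s=3/2$, put $l(t)=11+\log(1/|t|)$, which equals $F'$ on $[-1,1]\setminus\{0\}$. Take $\omega=\vartheta*(l\,\mathbf 1_{[-4,4]})\ge0$. Since $(-\partial^2)^{1/2}l=\pi\delta_0$, on $[-1,1]$ we have
$$(-\partial^2)^{1/2}\omega=\pi\vartheta+\frac1\pi\,\vartheta*H,\qquad H(u)=\int_{|t|>4}\frac{l(t)}{(t-u)^2}\,dt.$$
For $|u|\le2$ and $|t|>4$ we have $|t|/2\le|t-u|\le3|t|/2$. Writing $l(t)=(11-\log4)-\log(|t|/4)$ gives
$$H(u)\ge\tfrac12\big[\tfrac49(11-\log4)-4\big]>0.$$
This completes the proof of (B.3).

*Step 2: kernel potentials.* Suppose that $\|c+K\sigma\|_\infty\le1$. Since $K\sigma(x)+K\sigma(-x)\to0$ as $|x|\to\infty$, we have $|c|\le1$.

Now let $\vartheta$ be a mollifier on $\mathbb R^d$, and put $g=K(\sigma*\vartheta)$. Then $|c+g|\le1$, and $Lg$ is a positive multiple of $\sigma*\vartheta$. Let $g_\varrho=g\,\chi(\cdot/\varrho)$, where $0\le\chi\le1$ is a smooth compactly supported cutoff equal to one near the origin. Then $|c+g_\varrho|\le1$ and $\|G(g_\varrho)\|_1=O(\varrho^d)$.

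We also have $\|L(g-g_\varrho)\|_\infty=o(\varrho^{-d})$. For the Matérn kernel, this holds because $g$ is a Schwartz function. For the energy kernel, zero total mass makes the derivatives of $g$ of order $j$ be $O(|x|^{-j})$. Thus $(g-g_\varrho)(\varrho\,\cdot)$ and each of its derivatives are bounded uniformly in $\varrho$. Scaling gives the bound $O(\varrho^{-2s})=O(\varrho^{-d-1})$.

Apply (B.3) to $g_\varrho$ and let $\varrho\to\infty$. This gives $\int G(g)\,(\sigma*\vartheta)\,dx\ge0$. Shrinking the mollifier gives $\int G(K\sigma)\,d\sigma\ge0$. This is (B.2) if $\sigma$ has mass zero or if $c=0$. ∎

### B.2. From Admissibility to Stability

Put $\rho=1-\alpha$. The optimality conditions for (3.1) give constants $c_0,c_1$ such that, for $i\in\mathcal S_a$,
$$w_i=\Pi_{[0,R]}\big(-U_a(x_i)/\lambda\big),\qquad U_a=c_a+K(\mu_a-\rho\mu_{1-a}),\tag{B.4}$$
where $\Pi$ denotes projection. Primes refer to a second dataset. Write $e_i=w_i'-w_i$ and $\sigma_a=\mu_a'-\mu_a$.

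**Lemma B.2.** *Let $\mathcal D\sim\mathcal D'$ and $M=32\kappa^2R$. There is an index set $J$ such that $\sum_{i\notin J}|e_i|\le3R$, such that $\lambda|e_i|\le M$ on $J$, and such that every admissible $F$ satisfies*
$$\sum_{i\in J}|e_i|\,F(\lambda|e_i|/M)\le12R\,F(1).\tag{B.5}$$

*Proof.* Let $I_a$ index the unchanged records in group $a$. Then
$$\sigma_a=\sum_{i\in I_a}e_i\delta_{x_i}+\beta_a,$$
where $\beta_a$ comes from the replaced record. The measure $\beta_a$ has total variation at most $2R$ and total mass at most $R$ in absolute value. The measure $\sigma_a$ has mass zero.

*Bounding the potentials.* Put $v_a=K(\sigma_a-\rho\sigma_{1-a})$ and $B=\max_a\|v_a\|_\infty$. Define
$$u_a=v_a+\Pi_{[-B,B]}(c_a'-c_a).$$
By (B.4), for $i\in I_a$ we have $\lambda e_i=-t_i\,(v_a(x_i)+c_a'-c_a)$ with $t_i\in[0,1]$. There are two cases.

- If $|c_a'-c_a|\le B$, include $I_a$ in $J$. Then $|u_a(x_i)|\ge\lambda|e_i|$ on $I_a$.
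- Otherwise, all $e_i$ with $i\in I_a$ have the same sign. Since $\sigma_a$ has mass zero, $\sum_{I_a}|e_i|\le R$.

The replaced record has $|e_i|\le R$, so $\sum_{i\notin J}|e_i|\le3R$. In both cases, $e_iu_a(x_i)\le0$ on $I_a$. Therefore
$$Q:=\sum_a\int u_a\,d\sigma_a\le\sum_a\int u_a\,d\beta_a\le8RB.$$
For either value of $a$,
$$Q=\|\sigma_a-\rho\sigma_{1-a}\|_K^2+(1-\rho^2)\|\sigma_{1-a}\|_K^2.$$
Hence (B.1) gives $B^2\le\kappa^2Q$, and so $B\le8\kappa^2R$. The functions $f_a=u_a/M$ thus satisfy $\|f_a\|_\infty\le1/2$.

*Testing with $F$.* Up to an additive constant, $f_0+f_1$ equals $(\alpha/M)K(\sigma_0+\sigma_1)$. Admissibility gives
$$\int F(f_a)\,d(\sigma_a-\rho\sigma_{1-a})\ge0\quad(a=0,1),\qquad\int F(f_0+f_1)\,d(\sigma_0+\sigma_1)\ge0.$$
For $\alpha=0$ the last integral is zero. Add the first two inequalities to $\rho$ times the third:
$$\sum_a\int\Phi_a\,d\sigma_a\ge0,\qquad\Phi_a=F(f_a)+\rho\big[F(f_a+f_{1-a})-F(f_{1-a})\big].$$
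The bracket is zero or has the sign of $f_a$. Hence $e_i\Phi_a(x_i)\le-|e_i|F(|f_a(x_i)|)$ on $I_a$. Since $|\Phi_a|\le3F(1)$,
$$\sum_a\sum_{i\in I_a}|e_i|F(|f_a(x_i)|)\le\sum_a\int\Phi_a\,d\beta_a\le12RF(1).$$
Restricting the sum to $J$ proves (B.5). ∎

### B.3. Proof of Theorem 3.1

Take $F(t)=\operatorname{sgn}(t)|t|^{q-1}$, with $q=2$ for part (i). Then (B.5) gives
$$\|(e_i)_{i\in J}\|_q\le(12R)^{1/q}(M/\lambda)^{1-1/q}.$$
Combine this with Hölder's inequality, the bound $3R$ outside $J$, and the trivial bound $\Delta_1\le4n$. This proves every assertion except the logarithmic gain for $s=3/2$ and $T=n/\lambda\ge1$.

In that case use the second function of Lemma B.1. Put $z_i=\lambda|e_i|/M$ on $J$ and $z_i=0$ elsewhere, and let $\bar z$ be the mean of these $n$ numbers. The function $z^2(12+\log(1/z))$ is convex on $[0,1]$. So (B.5) and Jensen's inequality give
$$\bar z^2\big(12+\log(1/\bar z)\big)\le C/T.$$
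It follows first that $\bar z\le CT^{-1/2}$, and then that $\bar z\le C(T\log(eT))^{-1/2}$. Therefore $\sum_J|e_i|=MT\bar z\le CR\,\Gamma(T)$. ∎

## Appendix C. Proof of the Lower Bounds

We always have $\Delta_1\ge1$. Take two groups of nearly equal size, and flip the treatment of a record whose weight is at least one. Both datasets are feasible, and the rest of that record's former group must gain this weight.

It remains to treat $\lambda\le n$, with $s>1$ in part (i). In part (ii), read $q=2$ and $\Gamma(T)=\sqrt T$. In both parts $K(x,x')=\varphi(|x-x'|^2)$ with $\varphi$ convex and strictly decreasing.

**Step 1: the two-sheet dataset.** Write $n=4N+j$ with $2\le j\le5$, so that $N\ge24$. Choose sites $z_1,\dots,z_N\in\mathbb R^{d-1}$ as follows.

- For $d=1$, all sites coincide.
- For $d=2$, take $z_l=l/N$.
- For $d\ge3$, take distinct points of the planar grid $\{1/N',\dots,1\}^2$, where $N'=\lceil\sqrt N\rceil$. Set the remaining coordinates to zero.

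Fix $0<h\le1/2$. For each $l$, place one treated record and one control at each of $(h,z_l)$ and $(-h,z_l)$. Place the other $j$ records at the origin, split as evenly as possible between the groups. Call this dataset $\mathcal D$.

Give weight 2 to every record on the sheets, and weight $j/j_a\le3$ to each of the $j_a$ records of group $a$ at the origin. These weights are feasible and give $\mu_0=\mu_1=0$. So the minimizer $w$ has no larger Euclidean norm than they do. Both vectors sum to $2n$, and hence
$$\sum_i(w_i-2)^2\le3/2.\tag{C.1}$$
By uniqueness, $w$ is symmetric under reflection of the first coordinate.

For $1\le m\le N$, form $\mathcal D'$ by moving $m$ mirror pairs of controls to $x_*=(1,0,\dots,0)$. Let $S$ be the sum of $|w_i'-w_i|$ over the unchanged records.

**Step 2: the weights must move.** Call a site *free* if both of its treated records have weights in $(0,R)$ in both datasets. By (C.1), at most six records have $|w_i-2|\ge1/2$. Every nonfree site that avoids these records contributes at least $1/2$ to $S$. So either $S\ge N/8$, or at least $N/2$ sites are free. Assume the latter, and put
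$$\tau=\sum_{l\text{ free}}\big(\delta_{(h,z_l)}-\delta_{(-h,z_l)}\big),\qquad\psi=K\tau.$$

The function $\psi$ is odd in the first coordinate. Convexity of $\varphi$ gives $\psi(x_*)\ge2Nh(\varphi(5)-\varphi(6))$. At every covariate of $\mathcal D$,
$$|\psi|\le V:=\max_k\sum_{l=1}^ND_h(|z_k-z_l|),\qquad D_h(r):=\varphi(r^2)-\varphi(r^2+4h^2)\ge0.$$

The projection in (B.4) is inactive for treated records at free sites. Integrating $U_1'-U_1$ against $\tau$, which has mass zero, gives
$$\Big|\int\psi\,d(\sigma_1-\rho\sigma_0)\Big|\le\lambda S.$$
The unchanged records contribute at most $VS$ to this integral in absolute value. The old positions of the moved records contribute zero, by symmetry. Their new position contributes $-(2m\alpha+\rho W_*)\psi(x_*)$, where $W_*\ge0$ is their new total weight. Hence $2m\alpha\,\psi(x_*)\le(\lambda+V)S$.

In both alternatives, therefore,
$$S\ge c\min\Big\{n,\frac{mnh}{\lambda+V}\Big\}.\tag{C.2}$$

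**Step 3: bounding $V$.** Let $v(h)=h^q$, except that $v(h)=h^2\log(4/h)$ when $s=3/2$. We claim that $V\le C(nv(h)+D_h(0))$. Convexity of $\varphi$ makes $D_h$ nonincreasing.

For $d\ge3$, at most $8k$ sites lie at sup-norm distance $k/N'$ from a given site. Thus $V\le D_h(0)+16N'^2\int_0^1D_h(r)\,r\,dr$. The integral telescopes:
$$2\int_0^1D_h(r)\,r\,dr=\int_0^{4h^2}\big(\varphi(t)-\varphi(1+t)\big)\,dt\le Ch^2.$$

For $d\le2$ the kernel is standard. On $(0,2]$, the derivative $|\varphi'(t)|$ is $O(t^{\nu-1})$ for $\nu<1$, $O(\log(4/t))$ for $\nu=1$, and $O(1)$ for $\nu>1$. For Matérn kernels these are the usual small-argument bounds for modified Bessel functions. Consequently, for $0\le r\le1$,
$$D_h(r)\le Ch^2\begin{cases}(r+h)^{2\nu-2},&\nu<1,\\ \log(4/(r+h)),&\nu=1,\\ 1,&\nu>1.\end{cases}$$
For $d=1$, we have $V=ND_h(0)$ and $2s-1=2\nu$. For $d=2$, we have $V\le D_h(0)+2N\int_0^1D_h(r)\,dr$ and $2s-1=2\nu+1$. The claim follows in both cases, and (C.2) becomes
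$$S\ge c\min\Big\{n,\frac{mnh}{\lambda+nv(h)+D_h(0)}\Big\}.\tag{C.3}$$

**Step 4: choosing the gap.** With $T=n/\lambda$, take $h=\Gamma(T)/(2T)$. Then $nv(h)\le C\lambda$ and $nh/\lambda=\Gamma(T)/2$. If $\lambda\ge1$, then $D_h(0)\le C\lambda$. If $\nu\ge1/2$, then $D_h(0)\le Ch$. In either case,
$$S\ge c\min\{n,\,m\,\Gamma(n/\lambda)\}.\tag{C.4}$$
For $m=1$ the datasets differ in two records, so $\Delta_1\ge S/2$. This proves Theorem 3.2. ∎

## Appendix D. Proofs of the Remaining Results

**Proof of Corollary 3.4.** Let $\sigma=\delta_x-\sum_ib_i\delta_{x_i}$ and $u=K\sigma$. Then $u(x_i)=\lambda b_i$, so
$$\|\sigma\|_K^2+\lambda\|b\|_2^2=u(x)\le\|\sigma\|_K.$$
Hence $\|u\|_\infty\le\|\sigma\|_K\le1$. Lemma B.1 with $c=0$ gives
$$\sum_i|b_i|F(\lambda|b_i|)\le F(u(x))\le F(1).$$
Both upper bounds follow as in Appendix B.3.

For the lower bound with $s\le1$, put all design points at $x$. Then $\|b\|_1=n/(n+\lambda)\ge1/2$. For $s>1$, use the covariates of $\mathcal D$ from Appendix C, take $x=x_*$, and define $\tau$ using all sites. The identity $\int u\,d\tau=\int\psi\,d\sigma$ gives $\psi(x_*)\le(\lambda+V)\|b\|_1$. Steps 3 and 4 of Appendix C finish the proof. ∎

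**Proof of Theorem 4.1.** The statistic $\theta^{\mathrm{opt}}$ lies in $[-2,2]$ and has sensitivity at most $(\Delta_1+2R)/n$. The upper bound follows by taking the better of the constant zero and the Laplace mechanism [6].

For the lower bound, let $m=\min\{N,\lceil1/\varepsilon\rceil\}$, with $N$ as in Appendix C. We construct two datasets with the same treatment labels.

If $s>1$ and $\lambda\le n$, use the pair from Appendix C. In both datasets set $y_i=(2a_i-1)\operatorname{sgn}(w_i'-w_i)$ on unchanged records and $y_i=0$ on moved records. The weights do not depend on outcomes, so the two contrasts differ by $S/n$, which (C.4) bounds below.

Otherwise $\Gamma(n/\lambda)=1$. Start from any dataset with zero outcomes, and change $y_i$ to $2a_i-1$ on the $m$ records of largest weight. The contrast changes by at least $2m/n$.

In both cases the datasets differ in at most $4/\varepsilon$ records, and their contrasts differ by
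$$\Lambda\ge c\min\{1,\Gamma(n/\lambda)/(n\varepsilon)\}.$$
All intermediate datasets are feasible. Iterating the privacy inequality gives, for every event $E$,
$$\mathbb P(\mathcal M(\mathcal D')\in E)\ge e^{-4}\,\mathbb P(\mathcal M(\mathcal D)\in E)-\delta/\varepsilon.$$

Let $E$ be the set of points within $\Lambda/2$ of $\theta^{\mathrm{opt}}(\mathcal D)$. If $E$ has probability below $1/2$ under $\mathcal D$, the expected error there is at least $\Lambda/4$. Otherwise $E$ has probability at least $e^{-4}/2-1/200>1/250$ under $\mathcal D'$, and the expected error there is at least $\Lambda/500$. ∎
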